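# Sharpness of the $\mathcal L_2$ Tracking Estimate in Extended Hybrid Model Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise affine plants, the extended hybrid adaptive strategy of di Bernardo, Montanaro, Ortega and Santini gives bounded gains and a square-integrable tracking error that tends to zero. This note shows that these conclusions are sharp, even with the reference model at rest. For every tuning, we construct an open set of bimodal fourth-order plants with one switching hyperplane and the following property. A nonincreasing function with Lipschitz reciprocal is the exact order of the error, for some initial state, if and only if it is square integrable. Other initial states violate any given convergence rate. Along all the constructed solutions, the gains fail to converge. A second example, with a $C^2$ switching surface, gives an error of order $t^{-1/2}/\log t$ on an open set of initial states. It applies to every time-invariant controller that is smooth in each mode, has no initial bias, and stops adapting when the error vanishes.

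## 1 Introduction

Model reference adaptive control with switched gains was developed for piecewise linear plants in [1]. It was extended in [2] to piecewise affine (PWA) plants that may exhibit sliding. There, a common Lyapunov function shows that the gains are bounded and that the tracking error $x_e$ satisfies

$$\int_0^\infty\|x_e(t)\|^2dt<\infty,\qquad \lim_{t\to\infty}x_e(t)=0. \tag{1}$$

Later designs give exponential convergence under persistent excitation and dwell-time conditions [3], or keep the error inside a prescribed envelope with a positive limit [4]. It is natural to ask whether (1) can be strengthened without excitation, at least for a constant reference.

The known obstructions do not settle this question. Smooth adaptive loops need not be exponentially stable in the large [5], but this concerns large initial errors. The bursts studied in [6] are driven by perturbations. The closest results concern a mass with Coulomb friction under stabilizing PID control [7, 8, 9]. In that system, a sliding phase lasts for a time inversely proportional to the position error. Convergence can therefore be slower than exponential, and the integrator can keep oscillating. However, the error decreases from each sliding phase to the next. The study of higher-order systems is suggested in [9].

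Here we show that, for suitable fourth-order plants, square integrability is the only restriction on a regular monotone decay profile. No unbounded weight tending to infinity can be inserted in the integral in (1), and no rate can be attached to the limit. Nor can boundedness of the gains be improved to convergence. The reference input is zero, the gains start from zero as in [2], and the solutions are unique.

The idea is to combine the long sliding phases of [7, 8, 9] with an undamped oscillation in the sliding dynamics. The angle of this oscillation when sliding ends decides whether the error grows or shrinks. A tiny change in the error produces any angle, so these decisions can be made one after another. Selecting an orbit through the phase of a long flight goes back to the work of Sitnikov and Alekseev on the three-body problem; see [10]. Our task is to keep this mechanism working for infinitely many steps while the controller adapts. The accumulated drift of the controller turns out to be controlled by the integral in (1), which is why the construction reaches the $\mathcal L_2$ threshold.

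## 2 Problem statement and definitions

Consider a bimodal plant in control canonical form,

$$\dot x_l=x_{l+1}\ \ (l<n),\qquad \dot x_n=a_i^Tx+bu+b_i\quad\text{if }x\in\Omega_i, \tag{2}$$

where $b>0$, $\Omega_0=\{s(x)<0\}$ and $\Omega_1=\{s(x)\ge0\}$.

The reference model is linear, with a Hurwitz companion matrix $\widehat A$. Its input and initial state are zero, so $x_e=-x$. Let $P=P^T>0$ satisfy $P\widehat A+\widehat A^TP<0$, let $y_e=-e_n^TPx$, and let $\sigma_1$ be the indicator of $\Omega_1$. The strategy of [2] then reads

$$\begin{gathered}
u=(K_0^I+\beta y_ex^T)x+K_{0A}+\sigma_1(K_1x+K_{A1}),\\
\dot K_0^I=\alpha y_ex^T,\quad \dot K_1=\rho\sigma_1y_ex^T,\quad \dot K_{0A}=\rho y_e,\quad \dot K_{A1}=\rho\sigma_1y_e,
\end{gathered} \tag{3}$$

with $\alpha,\beta,\rho>0$ and zero initial gains. By [2, Theorem 1 and its proof], every solution of (2), (3) is bounded and satisfies (1).

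We treat (3) as a special case of the controller

$$\dot z=f_i(z,x),\quad u=g_i(z,x)\quad\text{if }x\in\Omega_i,\qquad z(0)=0\in\mathbb R^N. \tag{4}$$

Solutions are understood in the sense of Filippov. Let $h_i(z,x)$ be the derivative of $s$ along the closed-loop vector field of mode $i$. On the part of $\{s=0\}$ where $h_0>0>h_1$, the solution slides and

$$\dot z=f_F:=\gamma_0f_0+\gamma_1f_1,\qquad \gamma_0=\frac{-h_1}{h_0-h_1},\quad \gamma_1=\frac{h_0}{h_0-h_1}. \tag{5}$$

For $C^1$ vector fields and a $C^2$ surface, solutions are unique in forward time in any region where, at each point of the surface, $h_0>0$ or $h_1<0$ [11, §10, Theorem 2]. All solutions constructed below stay in the open set $\{h_0>h_1\}$ and are therefore unique.

We write $A\asymp B$ if $A/B$ lies between two positive constants. For decay profiles, this is meant for all large $t$.

## 3 Control strategies and main results

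**Assumption 1.** The maps $f_i,g_i$ are $C^\infty$, $g_i(0,0)=0$, and $f_i(z,0)=0$ for all $z$.

**Assumption 2.** On an open ball $U$ centred at $z=0$, the integral gains

$$\kappa_{il}(z)=-\partial_zg_i(z,0)\,\partial_{x_1}f_l(z,0)$$

satisfy $\kappa_{00},\kappa_{11}>0$ and $\kappa_{01},\kappa_{10}\ge0$.

Strategy (3) satisfies both assumptions for every tuning. Indeed, $\kappa_{00}=\kappa_{01}=\kappa_{10}=\rho P_{1n}$ and $\kappa_{11}=2\rho P_{1n}$. The $(1,1)$ entry of the Lyapunov inequality is $2P_{1n}\widehat A_{n1}<0$. Since $\widehat A$ is Hurwitz, $\widehat A_{n1}<0$, and so $P_{1n}>0$.

**Theorem 1.** *Let $n=4$ and $s(x)=x_2+x_4$, and let (4) satisfy Assumptions 1 and 2. There is a nonempty open set of parameters $(a_0,a_1,b,b_0,b_1)$ such that each plant in it admits constants $\varepsilon\in(0,1/20]$ and $C\ge1$ with the following property.*

*Let $(T_k)_{k\ge1}$ be any positive sequence with*

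$$e^{-\varepsilon}\le \frac{T_{k+1}}{T_k}\le e^{\varepsilon},\qquad \sum_{k\ge1}\frac1{T_k}\le\varepsilon. \tag{6}$$

*Then some initial state with $\|x(0)\|\le C/T_1$ has a unique, bounded solution on $[0,\infty)$, with instants $0<t_1<t_2<\cdots$ such that, for every $k\ge1$:*

1. *$|t_{k+1}-t_k-T_k|\le7$, and $[t_k,t_{k+1}]$ consists of a sliding phase followed by an excursion off the hyperplane lasting less than $1/100$;*
2. *$1/(CT_k)\le\|x(t)\|\le C/T_k$ on $[t_k,t_{k+1}]$;*
3. *$\|z(t_{k+1})-z(t_k)\|\ge1/C$.*

**Corollary 1.** *Fix any tuning of (3) and any plant given for it by Theorem 1.*

*(a) Let $\varphi:[0,\infty)\to(0,\infty)$ be nonincreasing, with $1/\varphi$ Lipschitz. Some solution satisfies $\|x_e(t)\|\asymp\varphi(t)$ if and only if $\varphi\in\mathcal L_2$.*

*(b) For every positive function $\varphi$ tending to zero, some solution satisfies $\limsup_{t\to\infty}\|x_e(t)\|/\varphi(t)=\infty$.*

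*(c) For every positive continuous function $\Lambda$ on $[0,\infty)$ tending to infinity, some solution satisfies*

$$\int_0^\infty\Lambda(t)\,\|x_e\|^2dt=\int_0^\infty\Lambda(1/\|x_e\|)\,\|x_e\|^2dt=\infty.$$

*In each case, the solution can be chosen with $x(0)$ arbitrarily small and with gains that do not converge.*

The next result needs no integral action, and one plant serves for all controllers.

**Theorem 2.** *Let $n=3$, $E=x_1^2+x_2^2$ and $\chi(E)=E\log^2E$, with $\chi(0)=0$. Consider any plant (2) with $b_0>0>b_1$ and with the $C^2$ switching function*

$$s(x)=x_3+x_1+\chi(E)x_2.$$

*For every controller (4) satisfying Assumption 1 there is $R_0>0$ such that, whenever $|x_3(0)|<\sqrt{E(0)}<R_0$,*

$$\|x(t)\|\asymp\frac1{\sqrt t\,\log t}.$$

*In particular, $x_e\notin\mathcal L_p$ for every $p<2$.*

### Remarks

- In Theorem 1, $\int\|x\|^2dt\asymp\sum1/T_k$. Thus the summability in (6) corresponds to the constraint (1). Except for the "only if" in (a), Corollary 1 holds for every controller satisfying Assumptions 1 and 2.

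- In (3), the derivatives of $K_0^I$ and $K_1$ are $O(\|x\|^2)$, so these gains converge. What oscillates is the pair $(K_{0A},K_{A1})$ introduced in [2]. With a single mode this cannot happen: $\ddot x$ is bounded, Barbalat's lemma gives $\dot x\to0$, and hence $K_{0A}\to-b_0/b$.

- The plant of Theorem 1 has the structure of a two-mass drive. A load at position $x_1$ is joined by an undamped spring to a motor at position $x_1+x_3$, and the affine terms represent Coulomb friction on the motor. The rows $a_i$ that we choose need not describe a passive mechanism.

- In Theorem 1 the plants depend on the controller, and we do not claim that the selected initial states have positive measure. Theorem 2 has neither restriction, but its surface is curved and is not $C^3$ at the origin. Neither theorem covers resets, additional switching surfaces, or estimators that keep evolving at zero error.

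## 4 Proof of Theorem 1

Write $\mathrm j=\sqrt{-1}$ and use the linear coordinates

$$q=x_1+x_3,\qquad s=x_2+x_4,\qquad \zeta=-x_3-\mathrm jx_2.$$

In mode $i$,

$$\dot q=s,\qquad \dot\zeta=\mathrm j\zeta-s,\qquad \dot s=h_i(z,x)=x_3+a_i^Tx+bg_i(z,x)+b_i. \tag{7}$$

During sliding, $q$ is constant and $\zeta$ rotates at unit speed. If $s=\zeta=0$, then $x=(q,0,0,0)^T$. For $q\ne0$, put $\eta=\zeta/(2q)$.

We first identify the path followed by the controller. Let $\bar h_i(z)=h_i(z,0)$ and, where $\bar h_0>\bar h_1$, define

$$X(z)=\partial_{x_1}f_F(z,0)=\sum_l\gamma_l(z,0)\,\partial_{x_1}f_l(z,0).$$

Neither $\bar h_i$ nor $X$ depends on $a_0,a_1$, and

$$\partial_z\bar h_i\,X=-b\,(\gamma_0\kappa_{i0}+\gamma_1\kappa_{i1}). \tag{8}$$

Take $b=1$ and $b_0=-b_1=F>0$. Let $\Gamma(\theta)$ be the integral curve of $X$ with $\Gamma(0)=0$. As long as it remains in $U$ and $\bar h_0\ge0\ge\bar h_1$, both $\bar h_i$ are nonincreasing and their sum is strictly decreasing.

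For $\theta\ge0$ we then have $\bar h_0\le F\le-\bar h_1$. Hence $\gamma_0\ge1/2$ and $d\bar h_0/d\theta\le-\kappa_{00}/2$. The speed of $\Gamma$ is bounded independently of $F$. So, for small $F$, the function $\bar h_0$ reaches zero at some $\theta_0=O(F)$, before $\Gamma$ leaves $U$. In the same way, $\bar h_1$ reaches zero at some $-\theta_1<0$.

Fix such an $F$. We obtain the following property.

**(P)** The arc $\Gamma([-\theta_1,\theta_0])$ is embedded. On it, $\bar h_0>0$ except at $z^0=\Gamma(\theta_0)$, and $\bar h_1<0$ except at $z^1=\Gamma(-\theta_1)$. At $z^i$ we have $\bar h_i=0$, $\gamma_i=1$ and $\kappa_i:=-\partial_z\bar h_iX=b\kappa_{ii}(z^i)>0$.

The zeros at the two ends are transversal. Thus (P) persists under small changes of $b,b_0,b_1$, and $z^i,\kappa_i$ vary continuously.

### 4.1 Dynamics in $\Omega_i$

In mode $i$, put $v=h_i(z,x)$, so that $\dot v=\partial_zh_i\,f_i+\partial_xh_i\,\dot x$. By Assumption 1, $f_i(z,x)=M_i(z,x)x$ with $M_i$ smooth. By (7), $\dot x$ is linear in $(s,v,\zeta)$. Therefore

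$$\dot q=s,\qquad \dot s=v,\qquad \dot v=-\kappa q-\mu_1s-\mu_2v+\operatorname{Re}(\nu\zeta),\qquad \dot\zeta=\mathrm j\zeta-s, \tag{9}$$

where $\kappa,\mu_1,\mu_2\in\mathbb R$ and $\nu\in\mathbb C$ are smooth functions of $(z,x)$. We call their values at $(z^i,0)$ the *frozen coefficients* of mode $i$.

The frozen value of $\kappa$ is $\kappa_i$. The other three can be assigned freely through $a_i$. Indeed, adding $\ell_1q+\ell_2s+\operatorname{Re}(\ell_3\zeta)$ to $a_i^Tx$ adds

$$(\ell_1-\operatorname{Re}\ell_3)s+\ell_2v+\operatorname{Re}(\mathrm j\ell_3\zeta)$$

to the right-hand side of the equation for $v$.

Let $\phi_\pm=2\pi/3\pm1/100$, and define

$$\begin{aligned}
\mathcal W&=\{Re^{\mathrm j\phi}:\ 0.9\le R\le1.1,\ \phi_-\le\phi\le\phi_+\},\\
\mathcal V&=\{\eta:\ 0.9<|\eta|<1.1,\ \operatorname{Im}\eta<0\}.
\end{aligned}$$

**Lemma 1.** *For every $\kappa>0$ there are constants $\mu_1,\mu_2,\nu$, with $|\nu|<\kappa/5$, such that for every $\eta\in\mathcal W$ the solution of (9) from $(q,s,v,\zeta)=(1,0,0,2\eta)$ has these properties:*

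*(i) for some $\tau\in(0,1/100)$, we have $s<0$ on $(0,\tau)$, $s(\tau)=0$ and $v(\tau)>0$;*

*(ii) $m(\eta):=-q(\tau)\in(1/2,2)$ and $\zeta(\tau)/(2q(\tau))\in\mathcal V$;*

*(iii) $m(\eta)<1$ if $\arg\eta=\phi_-$, and $m(\eta)>1$ if $\arg\eta=\phi_+$.*

*These properties persist, with margins uniform on $\mathcal W$, under continuous time-dependent perturbations of the coefficients that are uniformly small on $[0,1]$.*

*Proof.* We begin with persistence. Since $|\nu\zeta(0)|\le0.44\kappa$, we have $\ddot s(0)<-\kappa/2$. For a small $\tau'>0$, property (i) gives:

- $\ddot s<0$ on $[0,\tau']$;
- $s<0$ on $[\tau',\tau-\tau']$;
- $\dot s>0$ on $[\tau-\tau',\tau+\tau']$, and $s(\tau+\tau')>0$.

These strict inequalities on compact intervals survive small perturbations. As $s(0)=\dot s(0)=0$, they give a simple first zero near $\tau$. The remaining conditions are open. The argument is uniform over compact families of data.

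For the construction, let $\omega=200\pi$. Given $\mu\ge0$, put $a=\kappa/(\mu^2+\omega^2)$ and define $\mu_1,\mu_2$ by

$$\lambda^3+\mu_2\lambda^2+\mu_1\lambda+\kappa=(\lambda+a)\big((\lambda-\mu)^2+\omega^2\big).$$

The corresponding impulse response is

$$G(t)=\frac{e^{-at}}{\omega}\int_0^te^{(a+\mu)t'}\sin\omega t'\,dt'.$$

The integral increases on $(0,\pi/\omega)$, decreases on $(\pi/\omega,2\pi/\omega)$, and is negative at $2\pi/\omega=1/100$. So the first positive zero $\tau_\mu$ of $G$ is simple and lies in $(\pi/\omega,2\pi/\omega)$.

Suppose first that $\nu=0$. Then $s=-\kappa G$, so (i) holds, and $m$ equals

$$m_\mu=\kappa\int_0^{\tau_\mu}G(t)\,dt-1.$$

For $\mu=0$ we have $\dot q+aq=a\cos\omega t$, so $m_0=-\cos\omega\tau_0<1$. As $\mu\to\infty$, the integral of $G$ over $[0,\pi/\omega]$ tends to infinity. Fix $\bar\mu$ with $m_{\bar\mu}>1$.

Now let $\nu$ be small. The following estimates are uniform for $\mu\in[0,\bar\mu]$ and $\eta\in\mathcal W$. Property (i) persists, and $\tau=\tau_\mu+O(|\nu|)$. Variation of constants gives

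$$\begin{aligned}
\zeta(t)&=e^{\mathrm jt}\Big(2\eta+\kappa\int_0^te^{-\mathrm jt'}G(t')\,dt'\Big)+O(|\nu|),\\
q(t)&=1-\kappa\int_0^tG(t')\,dt'+\int_0^tG(t-t')\operatorname{Re}\big(\nu\zeta(t')\big)\,dt'.
\end{aligned} \tag{10}$$

Since $\dot q(\tau)=0$, we have $q(\tau)=q(\tau_\mu)+O(|\nu|^2)$. Consequently,

$$m(\eta)=m_\mu-\operatorname{Re}\big(\nu(2L\eta+L')\big)+O(|\nu|^2),\qquad L=\int_0^{\tau_\mu}G(\tau_\mu-t)e^{\mathrm jt}dt,$$

where $L'$ is bounded and independent of $\eta$. Note that $\operatorname{Re}L>0$.

Put $\eta_*=e^{2\pi\mathrm j/3}$ and $\nu=\mathrm j\delta/(2L\eta_*)$, with $\delta>0$ small. Then $|\nu|<\kappa/5$ and

$$m(Re^{\mathrm j\phi})=m(\eta_*)+\delta R\sin(\phi-2\pi/3)+O(\delta^2). \tag{11}$$

The number $m(\eta_*)=m_\mu+O(\delta)$ is continuous in $\mu$. It is less than 1 at $\mu=0$ and greater than 1 at $\bar\mu$. Choose $\mu$ so that $m(\eta_*)=1$. For small $\delta$, (11) proves (iii) and shows that $m=1+O(\delta)$.

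It follows that $\kappa\int_0^{\tau_\mu}G=2+O(\delta)$. By (10),

$$\frac{\zeta(\tau)}{2q(\tau)}=-e^{\mathrm j\tau_\mu}(\eta+J)+O(\delta),\qquad J=\frac\kappa2\int_0^{\tau_\mu}e^{-\mathrm jt}G(t)\,dt.$$

With $R=|\eta|$, we have

$$|J-1|\le0.01+O(\delta),\qquad |\eta-R\eta_*|\le0.011,\qquad |e^{\mathrm j\tau_\mu}-1|\le0.01.$$

Thus $\zeta(\tau)/(2q(\tau))$ is within $0.04$ of $-(1+R\eta_*)$. This point has modulus $\sqrt{R^2-R+1}\in[0.95,1.055]$ and imaginary part below $-0.7$, which proves (ii). $\square$

Choose $a_0,a_1$ so that the frozen coefficients of both modes are as in Lemma 1. Property (P) and the conclusions of Lemma 1 then hold for all nearby parameters. These parameters form the open set in Theorem 1.

Fix a plant in this set. In the rest of Section 4, the constants in $O(\cdot)$ and $\asymp$ depend only on the plant and the controller.

**Lemma 2.** *There are $d_0>0$ and $\Delta\in(0,\log2)$ with the following property. Suppose that initially*

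$$s=h_i=0,\qquad q=c,\qquad 0<(-1)^ic\le d_0,\qquad \|z-z^i\|\le d_0,\qquad \eta\in\mathcal W.$$

*Then the solution enters the interior of $\Omega_i$ and returns transversally to $\{s=0\}$ in a time less than $1/100$. Meanwhile $\|x\|\asymp|c|$, and $z$ moves by $O(|c|)$. On return,*

$$h_0>0>h_1,\qquad \eta\in\mathcal V,\qquad q=-mc,\quad 1/2<m<2.$$

*Moreover, $m\le e^{-\Delta}$ if the initial argument of $\eta$ is $\phi_-$, and $m\ge e^{\Delta}$ if it is $\phi_+$.*

*Proof.* Follow the smooth vector field of mode $i$ on $[0,1]$. By (9), Gronwall's inequality and $\dot z=O(\|x\|)$, both $(q,s,v,\zeta)$ and $z-z(0)$ remain $O(|c|)$. Hence $(q,s,v,\zeta)/c$ solves (9) with coefficients within $O(d_0)$ of the frozen ones, and Lemma 1 applies.

The inequality $s/c<0$ places $x$ in the interior of $\Omega_i$. So, up to the return, this trajectory solves the switched system. On return, $h_i/c>0$, while $h_{1-i}$ has the sign of $\bar h_{1-i}(z^i)$. This gives $h_0>0>h_1$.

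For the frozen system, $s\ne0$ on $(0,\tau)$ and $q\ne0$ at both ends. Compactness therefore gives the lower bound on $\|x\|/|c|$. $\square$

### 4.2 Dynamics along the switching hyperplane

The arc in (P) is a compact embedded orbit segment. It therefore has a neighbourhood with smooth flow-box coordinates $w=(\theta,\xi)\in\mathbb R\times\mathbb R^{N-1}$, in which $X=(1,0)$ and $\Gamma(\theta)=(\theta,0)$. Put $D=\theta_0+\theta_1$.

**Lemma 3.** *Suppose that initially $s=0$, $h_0>0>h_1$, $q=c\ne0$ and $|\eta|\le1.1$. Let $i$ satisfy $(-1)^ic>0$. Let $(\theta_*,D_*)$ be $(0,\theta_0)$ or $(-\theta_1,D)$ if $c>0$, and $(\theta_0,D)$ if $c<0$. Assume that*

$$d=|\theta(0)-\theta_*|+\|\xi(0)\|+|c|$$

*is sufficiently small. Then the solution slides, within $O(d)$ of the arc, until $h_i$ reaches zero transversally at a time $S$. Furthermore,*

$$|c|S=D_*+O(d),\qquad \xi(S)-\xi(0)=O(|c|),\qquad \|z(S)-z^i\|=O(\|\xi(0)\|+|c|). \tag{12}$$

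*Proof.* Follow the sliding equations, which are smooth wherever $h_0>h_1$. We have $q=c$ and $\zeta(t)=e^{\mathrm jt}\zeta(0)$, with $|\zeta|\le2.2|c|$.

For $l=0,1$, the derivative of $h_l$ is the right-hand side of the equation for $v$ in (9), with $s=v=0$, plus $\partial_zh_l\,(f_F-f_l)$. Since $\gamma_l(z^l,0)=1$, this gives

$$\dot h_l=-\kappa_lc+\operatorname{Re}(\nu_l\zeta)+O\big(|c|(\|z-z^l\|+|c|)\big),$$

where $\nu_l$ is the frozen value of $\nu$. Near $z^l$ and for small $|c|$, it follows that

$$\dot h_l/c\le-\kappa_l/2. \tag{13}$$

Fix a small $d_1<\min(\theta_0,\theta_1)$ such that the box

$$\mathcal B=[-\theta_1-d_1,\ \theta_0+d_1]\times\{\|\xi\|\le d_1\}$$

lies in the chart and $\bar h_0>\bar h_1$ on it. On each end piece $|\theta-\theta(z^l)|\le d_1$ of $\mathcal B$, we may also require (13), $\partial_\theta\bar h_l<0$ and $\bar h_{1-l}\ne0$.

In $\mathcal B$, Taylor expansion of (5) gives

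$$\dot w=(c,0)+\operatorname{Re}\big(Y(w)\zeta\big)+O(c^2)$$

for a smooth $\mathbb C^N$-valued function $Y$. Since $\dot\zeta=\mathrm j\zeta$ and $\dot w=O(|c|)$,

$$\frac d{dt}\Big[w+\operatorname{Re}\big(\mathrm jY(w)\zeta\big)\Big]=(c,0)+O(c^2).$$

Integrating, we obtain

$$w(t)=w(0)+(ct,0)+O(|c|)\qquad\text{for }0\le|c|t\le D_*+d_1/2. \tag{14}$$

For small $d$, this estimate also prevents an earlier exit from $\mathcal B$.

Take $c>0$; the other case is symmetric. We claim that $h_1<0$ throughout the interval in (14). If $\theta_*=-\theta_1$, then $h_1$ is initially negative and, by (13), decreases while $ct\le d_1/2$. At later times, and at all times if $\theta_*=0$, the point $w$ is within $O(d)$ of a fixed compact set on which $\bar h_1<0$. This proves the claim.

By the same compactness argument, $h_0>0$ while $ct\le D_*-d_1/2$. For $|ct-D_*|\le d_1/2$, it is strictly decreasing by (13). It is negative at $ct=D_*+d_1/2$. Hence it has a unique zero $S$ in the interval, and this zero is transversal.

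At time $S$ we have $\bar h_0=O(|c|)$. Since $\partial_\theta\bar h_0<0$ on the end piece,

$$\theta(S)-\theta_0=O(\|\xi(S)\|+|c|).$$

Together with (14), this proves (12). $\square$

The last estimate in (12) does not involve $\theta(0)-\theta_*$. Only the transverse coordinate $\xi$ accumulates errors from cycle to cycle, and it does so additively.

### 4.3 Solutions of the closed-loop adaptive system

Let $(T_k)$ satisfy (6), with $\varepsilon$ to be chosen small. Put $D_0=\theta_0$ and $D_k=D$ for $k\ge1$. Define $T_0=T_1D_0/D$ and the target amplitudes $\bar c_k=D_k/T_k$. For $k\ge0$,

$$\Big|\log\frac{\bar c_{k+1}}{\bar c_k}\Big|\le\varepsilon,\qquad \frac1{T_k}=O(\varepsilon),\qquad \sum_{l\ge0}\bar c_l\le2D\varepsilon.$$

Consider the initial states

$$x(0)=c_0\,(1,2,0,-2)^T,\qquad c_0\in I_0=[\bar c_0/2,\ 2\bar c_0].$$

They have $s=0$, $q=c_0$ and $\eta=-\mathrm j\in\mathcal V$. Set $t_0=0$ and $\theta_0^*=0$. For $k\ge1$, set $\theta_k^*=\theta_0$ if $k$ is odd and $\theta_k^*=-\theta_1$ if $k$ is even. A *cycle* is a sliding phase followed by an excursion.

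We construct compact intervals $I_0\supset I_1\supset\cdots$ with the following properties.

- **(A)** For $c_0\in I_k$, the solution completes $k$ cycles at a time $t_k$. Its state then depends continuously on $c_0$ and has $s=0$, $h_0>0>h_1$, $\eta=\eta_k\in\mathcal V$ and $q=c_k$, where $\bar c_k/3\le(-1)^kc_k\le3\bar c_k$.
- **(B)** On $I_k$, $\|\xi(t_k)\|\le C_1\sum_{l<k}\bar c_l$ and $|\theta(t_k)-\theta_k^*|\le C_2\varepsilon$.
- **(C)** On $I_k$, the ratio $|c_k|/\bar c_k$ takes a value at most $e^{-\Delta/2}$ and a value at least $e^{\Delta/2}$.

For small $\varepsilon$, these hold at $k=0$. Suppose that they hold at $k$. Lemma 3 applies with $d=O(\varepsilon)$. The next sliding phase has a duration $S_k$ that is continuous in $c_0$, and

$$S_k=T_k\,\frac{\bar c_k}{|c_k|}\,\big(1+O(\varepsilon)\big). \tag{15}$$

By (C) and $1/T_k=O(\varepsilon)$, the function $S_k$ takes values below $T_k-4\pi$ and above $T_k+4\pi$.

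At the end of the sliding phase, $\eta$ has modulus $|\eta_k|$ and argument

$$\Phi_k=\arg\eta_k+S_k,\qquad \arg\eta_k\in(-\pi,0).$$

The real function $\Phi_k$ is continuous on $I_k$, and its range contains $[T_k-4\pi,\,T_k+3\pi]$. Choose an integer $n_k$ with $|2\pi n_k+2\pi/3-T_k|\le\pi$. By the intermediate value theorem, $\Phi_k$ maps some compact interval $I_{k+1}\subset I_k$ onto $2\pi n_k+[\phi_-,\phi_+]$.

On $I_{k+1}$, sliding ends with $\eta\in\mathcal W$, and

$$|S_k-T_k|\le2\pi+1/100. \tag{16}$$

By (15) and (16), $|c_k|=\bar c_k(1+O(\varepsilon))$ there. By (12), the exit point has $\|z-z^i\|=O(\varepsilon)$. Lemma 2 therefore applies and gives

$$|c_{k+1}|/\bar c_{k+1}=m\,\big(1+O(\varepsilon)\big).$$

Since $1/2<m<2$ and the return is transversal, (A) holds at $k+1$. Both angles $\phi_\pm$ occur on $I_{k+1}$, so (C) also holds.

It remains to check (B). By Lemmas 2 and 3, $\xi$ changes during the cycle by at most $C'|c_k|\le3C'\bar c_k$, where $C'$ comes from the lemmas alone. We take $C_1=3C'$. The same lemmas give

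$$|\theta(t_{k+1})-\theta_{k+1}^*|=O(\|\xi(t_k)\|+|c_k|)\le C_2\varepsilon,$$

where $C_2$ depends only on $C_1$, $D$ and the constants of the lemmas. Thus $C_1$, $C_2$ and $\varepsilon$ can be fixed in this order, independently of $k$ and of the sequence. This completes the induction.

Choose $c_0\in\bigcap_kI_k$. Item 1 of the theorem follows from (16) and Lemma 2. In particular, $t_k\to\infty$. Item 2 holds because $\|x\|\asymp|c_k|\asymp1/T_k$ throughout cycle $k$.

Finally, $z$ stays within $O(\varepsilon)$ of the arc. The points $z(t_k)$ lie alternately within $O(\varepsilon)$ of its distinct endpoints $z^0$ and $z^1$. This gives boundedness and, for small $\varepsilon$, item 3. $\square$

## 5 Proof of Corollary 1

**(a)** Necessity follows from (1). For sufficiency, let $\varphi\in\mathcal L_2$, and let $\Psi$ be a positive multiple of $1/\varphi$ with Lipschitz constant at most $\varepsilon$. Starting from a large $\bar t_1$, define

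$$T_k=\Psi(\bar t_k),\qquad \bar t_{k+1}=\bar t_k+T_k.$$

Then $T_k\le T_{k+1}\le(1+\varepsilon)T_k$, and $\Psi\le2T_k$ on $[\bar t_k,\bar t_{k+1}]$. Hence, for large $\bar t_1$,

$$\sum_k\frac1{T_k}\le4\int_{\bar t_1}^\infty\Psi^{-2}dt\le\varepsilon.$$

Apply Theorem 1. Since $(T_k)$ is nondecreasing, $k/T_k\le\varepsilon$. For large $k$ and $t\in[t_k,t_{k+1}]$, we get

$$|t-\bar t_k|\le|t_1-\bar t_1|+7k+T_k\le2T_k.$$

Thus $|\Psi(t)-T_k|\le T_k/10$, and $\|x(t)\|\asymp1/T_k\asymp\varphi(t)$.

**(b)** Consider the levels $L_l=L_0e^{\varepsilon l}$, $l\ge1$. Build $(T_k)$ in rounds, moving by one level at each step. Round $r$ climbs from $L_r$ to a higher level $H_r$, then descends to $L_{r+1}$, where the next round starts.

Whatever the value of $H_r$, this round contributes at most $2/((1-e^{-\varepsilon})L_r)$ to $\sum1/T_k$. So (6) holds for large $L_0$.

Round $r+1$ starts at a time $t\ge H_r-7$, with $\|x(t)\|\ge1/(CL_{r+1})$. Choose $H_r$ so large that $\varphi\le1/(rCL_{r+1})$ on $[H_r-7,\infty)$. Then $\|x(t)\|/\varphi(t)\ge r$ at that time.

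**(c)** Take $L_0$ so large that $\sum_{l\ge1}1/L_l\le\varepsilon/2$. List the levels in increasing order. For indices $2\le l_1<l_2<\cdots$, repeat the level $L_{l_r}$ a further $\lfloor\varepsilon2^{-r-1}L_{l_r}\rfloor$ times. The resulting sequence satisfies (6).

The cycles at level $L_{l_r}$ contribute at least a fixed multiple of $2^{-r}$ to $\int\|x\|^2dt$. During these cycles, both $t$ and $1/\|x\|$ exceed a fixed multiple of $L_{l_r}$. Choose $l_r$ so large that $\Lambda\ge2^r$ beyond this value. Both integrals then diverge.

In all three constructions $T_1$ can be arbitrarily large, so $x(0)$ can be arbitrarily small. Item 3 of Theorem 1 excludes convergence of the gains. $\square$

## 6 Proof of Theorem 2

The second derivatives of $\chi(E)x_2$ are $O(\sqrt E\log^2E)$ as $E\to0$, so $s$ is $C^2$. Since $h_i(0,0)=b_i$, there is a compact neighbourhood $\mathcal N$ of $(z,x)=(0,0)$ on which $h_0$ and $-h_1$ exceed a positive constant.

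Let $R=\sqrt{E(0)}$ be small. Then $|s(x(0))|\le3R$, so the surface is reached in a time $O(R)$. Meanwhile $\|x\|=O(R)$, and $(x_1,x_2,z)$ changes by $O(R^2)$. In particular, $E\asymp R^2$ on arrival.

The solution then slides for as long as it stays in $\mathcal N$, with

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-\chi(E)x_2,\qquad \dot E=-2\chi(E)x_2^2.$$

Thus $E$ is positive and nonincreasing. Put $\widetilde E=E+\chi(E)x_1x_2=E(1+O(\chi))$. We have

$$\frac d{dt}(x_1x_2)=2x_2^2-E-\chi x_1x_2,\qquad E\chi'(E)=O(\chi).$$

It follows that

$$\dot{\widetilde E}=-\chi E+O(\chi^2E)=-(1+o(1))\,\widetilde E^2\log^2\widetilde E, \tag{17}$$

where $o(1)$ refers to $E\to0$. Using $\widetilde E$ as the variable of integration, we obtain, over the whole sliding phase,

$$\int E\,dt=O\big(1/|\log R|\big). \tag{18}$$

On the surface, $x_3=-x_1+O(E)$. Also $\gamma_i(z,x)=\gamma_i(z,0)+O(\|x\|)$. Hence (5) and Assumption 1 give

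$$\dot z=Y_1(z)x_1+Y_2(z)x_2+O(E)$$

with $Y_1,Y_2$ smooth. Therefore

$$\frac d{dt}\big[z+Y_1(z)x_2-Y_2(z)x_1\big]=O(E).$$

By (18), $\|z\|=O(R+1/|\log R|)$, while $\|x\|=O(R)$. For small $R$, the solution never reaches the boundary of $\mathcal N$, so it slides forever.

Now (17) implies that $\widetilde E\to0$ and that the derivative of $1/(\widetilde E\log^2\widetilde E)$ tends to 1. Thus $E\log^2E\sim1/t$, which gives $E\sim1/(t\log^2t)$. Since $\|x\|^2\asymp E$ on the surface near the origin, the theorem follows. $\square$

## 7 Conclusions

The guarantees of the extended hybrid strategy are already sharp for regulation of a bimodal plant with one switching hyperplane. For every tuning and suitable fourth-order plants, the attainable nonincreasing error profiles with Lipschitz reciprocal are exactly the square-integrable ones. No convergence rate holds for all solutions, and the affine gains may oscillate forever. If $C^2$ switching surfaces are admitted, no controller satisfying Assumption 1 can replace $\mathcal L_2$ by $\mathcal L_p$ with $p<2$.
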